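# Counting r-Distributed Detectors: Tight Bounds in the Size of the Self-Set under #ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Negative selection algorithms flag a string as anomalous if it is matched by a random detector that matches no training string. Liśkiewicz and Textor showed that the probability of this event is determined by a ratio of two detector counts, the *detector sampling distance*. They proved this ratio #P-hard to compute for $r$-distributed (Hamming) detectors, and asked whether fixed-parameter algorithms can overcome hardness of this kind. We determine the cost of computing the ratio exactly in terms of the number $k$ of training strings, with the matching threshold $r$ as part of the input.

For an alphabet of size $q$, we give an algorithm that runs in time $\min(q,k)^{O(k^2)}$ times a polynomial. Our main result is that this exponent is optimal up to a constant factor under the counting exponential time hypothesis (#ETH). Time $q^{\Omega(k^2)}$ is necessary for every fixed $q\ge2$, and time $k^{\Omega(k^2)}$ if $q$ is part of the input. Under the same assumption, counting the 0/1 solutions of $k$ linear equations with 0/1 coefficients requires time $2^{\Omega(k^2)}$. This is the counting analogue of a hypothesis of Rohwedder and Węgrzycki.

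**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Theory

**Keywords:** Artificial Immune Systems, Negative Selection, Parameterized Counting

## 1. INTRODUCTION

The immune system learns to recognize intruders without being shown any. It produces T cells with random receptors and discards those that react to the organism itself. *Negative selection algorithms* [7] apply this principle to anomaly detection. They draw random *detectors*, keep those that match no string of a *self-set* $S$, and flag a string $m$ if a surviving detector matches it.

Liśkiewicz and Textor [13] showed that the probability of flagging $m$ can be obtained by counting detectors. It is determined by the fraction $\delta(S,m)$ of all possible survivors that match $m$. For $r$-chunk and binary $r$-contiguous detectors, both this fraction and the associated decision problem take polynomial time [13, 5]. However, computing $\delta$ is #P-hard for monotone Boolean monomials and for *$r$-distributed detectors*, which match a string if they agree with it in at least $r$ positions [13]. That paper ends by proposing approximation schemes and fixed-parameter algorithms as possible remedies. Textor [17] pursued the former. We consider the latter, with the parameter $k=|S|$.

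For Boolean monomials, inclusion–exclusion over the subsets of $S$ computes $\delta$ in time $2^k$ times a polynomial, because the monomials that match all strings of a given set are easy to count. For $r$-distributed detectors, that step would require the size of an intersection of Hamming balls. The obvious dynamic program takes time $L^{O(k)}$ on strings of length $L$.

The decision version is better understood. A surviving $r$-distributed detector is a solution of the *farthest string problem* [11]. Gramm, Niedermeier and Rossmanith [8] showed that the related closest string problem is fixed-parameter tractable in $k$, and Knop, Koutecký and Mnich [9] obtained the dependence $k^{O(k^2)}$ for both problems. To our knowledge, it is open whether a quadratic exponent is necessary. Rohwedder and Węgrzycki [15] put forward the hypothesis that integer programs with $k$ equations, bounded variables and constant-size coefficients admit no dependence $2^{O(k^{2-\varepsilon})}$. They proved it equivalent to the same statement for binary closest string, and for programs with 0/1 variables and 0/1 coefficients. The best lower bound they report from a standard assumption is $2^{\Omega(k\log k)}$ [10].

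On the counting side, Boucher and Omar [2] proved hardness results for counting and sampling closest strings with unrestricted $k$. Dadush et al. [3] count solutions of integer programs by coefficient extraction. Our problem has an additional difficulty: merging equal positions into integer variables, as the decision algorithms do, attaches multinomial weights to the solutions.

We contribute the following results.

- We show that $\delta$ can be computed in time $\min(q,k)^{O(k^2)}$ times a polynomial, where $q$ is the alphabet size (Section 3).

- Assuming #ETH, we prove matching lower bounds for every fixed alphabet and for alphabets that are part of the input. They continue to hold if the algorithm is granted an additional factor $L^{o(k)}$ (Section 4).

- Assuming #ETH, we obtain the lower bound $2^{\Omega(k^2)}$ for counting binary closest strings and for counting the 0/1 solutions of $k$ equations with 0/1 coefficients (Section 4.4). For counting, this raises the exponent from $k\log k$ to $k^2$.

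All lower bounds concern exact counting. They do not settle the decision problems.

## 2. BASIC TERMS AND DEFINITIONS

### 2.1 Strings and detectors

Let $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$. For strings $d,s$ of equal length, $\operatorname{agr}(d,s)$ is the number of positions at which they carry the same letter. Since all our samples are negative, we omit labels and write $S\subseteq\Sigma^L$.

**Definition 1** ([13]). Let $1\le r\le L$. An *$r$-distributed detector* $d\in\Sigma^L$ matches $s$ if $\operatorname{agr}(d,s)\ge r$. The set of detectors that match no string of $S$ is denoted by $D(S)$. If it is nonempty, the *detector sampling distance* of $m\in\Sigma^L$ is
$$\delta(S,m)=1-\frac{|D(S\cup\{m\})|}{|D(S)|}.$$

As in the hardness proof of [13], $r$ is part of the input.

### 2.2 Polynomials

We write $[k]=\{1,\dots,k\}$, and $[x^a]f$ for the coefficient of $x^a=x_1^{a_1}\cdots x_k^{a_k}$ in $f$. From now on, a *monomial* is such a product of variables, with 1 as the empty product. A *form* is a homogeneous polynomial. The *leading form* of $f$ is its homogeneous part of highest total degree. We use two classical facts.

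*Macaulay's bound* (see [12]). Suppose that forms of degree at most $\Delta$ in $\mathbb Q[x_1,\dots,x_k]$ have no common zero in $\mathbb C^k\setminus\{0\}$. Then the ideal they generate contains every form of degree greater than $k(\Delta-1)$.

*The Schwartz–Zippel lemma* [16]. A nonzero polynomial of total degree at most $\Delta$ over $\mathbb F_p$ vanishes at a uniformly random point with probability at most $\Delta/p$.

### 2.3 Computational complexity preliminaries

Algorithms are deterministic and logarithms are binary. The notation $O^*$ hides factors polynomial in $k$, $L$ and $q$. For a formula $F$, $\#\mathrm{SAT}(F)$ is the number of satisfying assignments to the variables that occur in $F$.

The hypothesis #ETH states that computing $\#\mathrm{SAT}$ for 3-CNF formulae takes time exponential in the number of variables. It follows from the usual exponential time hypothesis. By Dell et al. [4, Theorem 1.1], it is equivalent to the following statement: there is a constant $c_0>0$ such that $\#\mathrm{SAT}$ cannot be computed in time $O(2^{c_0n})$ for 3-CNF formulae with $n$ *clauses*.

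## 3. TRACTABILITY FOR SMALL SELF-SETS

Each position partitions $S$ according to the letters found there. We show that the base $L$ in the running time of the dynamic program can be replaced by a polynomial in $k$ and the number of distinct partitions.

The algorithm uses recurrences among coefficients, in the spirit of the holonomic gradient method of Ohara and Takayama [14]. Such recurrences can degenerate on particular inputs. We prevent this by an explicit deformation and remove the deformation by interpolation. Degree reduction combined with deformation is familiar from the Griffiths–Dwork method [1].

**Theorem 1.** *Let $|S|=k\ge2$, and suppose that the positions induce $t$ distinct partitions of $S$. Then $|D(S)|$ can be computed in time $O^*((kt)^{O(k)})$.*

**Proof.** Let $S=\{s_1,\dots,s_k\}$. Associate with each position the polynomial
$$\sum_{a\in\Sigma}\ \prod_{i:\ s_i\text{ has letter }a\text{ there}}x_i .$$
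It has degree at most $k$ and depends only on the partition. Let $P_1,\dots,P_t$ be these polynomials, one per partition, occurring $L_1,\dots,L_t$ times. By appending polynomials $P_j=1$ with $L_j=0$, we may assume $t\ge k$.

The product $\prod_jP_j^{L_j}$ enumerates the strings $d$ by their numbers of agreements with $s_1,\dots,s_k$. Hence
$$|D(S)|=[(x_1\cdots x_k)^{r-1}]\ \frac{\prod_jP_j^{L_j}}{\prod_i(1-x_i)}. \tag{1}$$

Put $e=k+1$ and
$$G_j=\sum_{i=1}^k(j+1)^i\,x_i^e\qquad(0\le j\le t).$$
Every square submatrix of $((j+1)^i)_{j,i}$ is nonsingular. Indeed, by Descartes' rule of signs, a nonzero real polynomial has fewer positive roots than terms.

For a parameter $\tau$, let $Q_j=P_j+\tau G_j$ for $j\in[t]$. For $\nu\in\mathbb N^t$, define the formal Laurent series
$$W_\nu=\frac{\exp(\tau G_0)\prod_{j\in[t]}Q_j^{\nu_j}}{\prod_i x_i^r(1-x_i)}.$$
Let $\operatorname{res}$ denote the coefficient of $(x_1\cdots x_k)^{-1}$, and put $\Lambda_\nu(f)=\operatorname{res}(fW_\nu)$ for polynomials $f$.

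Every factor $\tau$ comes with degree $e$ in $x$. So $\Lambda_{(L_1,\dots,L_t)}(1)$ is a polynomial in $\tau$ of degree at most $k(r-1)/e<L$. By (1), its value at $\tau=0$ is $|D(S)|$. It therefore suffices to evaluate it for each $\tau\in[L]$. Fix such a $\tau$.

For nonempty $I\subseteq[k]$ and $J\subseteq[t]$ with $|J|=|I|-1$, define
$$\Gamma_{I,J}=\prod_{i\in I}x_i^{e+1}\prod_{j\in[t]\setminus J}G_j .$$

*Claim 1.* For all $\nu,I,J$ and every monomial $f$, there is an explicit polynomial $R$ with $\Lambda_\nu(R)=0$ whose leading form is a nonzero constant times $f\,\Gamma_{I,J}$.

*Proof.* For a Laurent series $\Phi$, let $\partial\Phi$ be the Jacobian determinant of $(\Phi,(Q_j)_{j\in J})$ with respect to $(x_i)_{i\in I}$. The map $\partial$ is a derivation. It annihilates $Q_j$ for $j\in J$ and $x_i$ for $i\notin I$.

Moreover, $\operatorname{res}(\partial\Phi)=0$. By multilinearity, it suffices to check this for the Jacobian of Laurent monomials $x^{a^{(1)}},\dots,x^{a^{(|I|)}}$, which is
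$$\det\big(a^{(l)}_i\big)_{l,\,i\in I}\cdot x^{a^{(1)}+\dots+a^{(|I|)}}\Big/\prod_{i\in I}x_i .$$
If every exponent in this expression is $-1$, the rows of the matrix sum to zero, so the determinant vanishes.

Let $u=\prod_{i\in I}x_i(x_i-1)\prod_{j\in[t]\setminus J}Q_j$. The product rule gives $\partial(fuW_\nu)=RW_\nu$, where
$$R=\tau fu\,\partial G_0+\partial(fu)+f\sum_{j\in[t]\setminus J}\nu_j\frac{u}{Q_j}\,\partial Q_j-f\sum_{i\in I}\Big(\frac{ru}{x_i}+\frac{u}{x_i-1}\Big)\partial x_i .$$
All divisions are exact, so $R$ is a polynomial, and $\Lambda_\nu(R)=0$.

Applying $\partial$ raises the degree by at most $(|I|-1)(e-1)-1$. Thus all terms of $R$ after the first have degree at most $\deg(fu)+(|I|-1)(e-1)-1$. The leading form of $Q_j$ is $\tau G_j$, so that of $\partial G_0$ is
$$\tau^{|I|-1}e^{|I|}\det\big((j+1)^i\big)_{j\in\{0\}\cup J,\ i\in I}\ \prod_{i\in I}x_i^{e-1}\ \ne\ 0 .$$
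The first term therefore has the larger degree $\deg(fu)+|I|(e-1)$, and its leading form is as claimed.

*Claim 2.* Let $E=ke(t+2)$. The ideal generated by the $\Gamma_{I,J}$ contains every monomial of degree greater than $E$.

*Proof.* We have $\deg\Gamma_{I,J}=e(t+1)+|I|\le e(t+2)$. By Macaulay's bound, it suffices to exclude a common zero $\xi\ne0$. Let $I$ be the support of $\xi$. At most $|I|-1$ of the $G_j$ vanish at $\xi$, since otherwise a nonsingular matrix would annihilate $(\xi_i^e)_{i\in I}$. Choose $J\subseteq[t]$ of size $|I|-1$ that contains all $j\in[t]$ with $G_j(\xi)=0$. Then $\Gamma_{I,J}(\xi)\neq0$.

Now let $f$ be a monomial of degree greater than $E$. By the two claims, $f$ is the leading form of a linear combination of polynomials $R$ of degree $\deg f$, and Gaussian elimination finds such a combination. Subtracting it from $f$ lowers the degree and preserves the value of $\Lambda_\nu$. Hence a table of $\Lambda_\nu$ on the monomials of degree at most $E$ can be extended, one degree at a time, to degree $E+e$.

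If $\nu'$ arises from $\nu$ by increasing $\nu_j$ by one, then $\Lambda_{\nu'}(f)=\Lambda_\nu(Q_jf)$. The initial values are
$$\Lambda_0(x^a)=\prod_{i=1}^k\ \sum_{l\ge0:\ el\le r-1-a_i}\frac{\tau^l}{l!}. \tag{2}$$
This proves the algorithm in Figure 1 correct.

```
CountDetectors(S, r).
Input: Self-set S of k strings of length L, threshold r.
Output: |D(S)|.
1  for τ = 1, ..., L do
2      fill table T up to degree E using (2)
3      for each position, with polynomial P_j, do
4          extend T to degree E + e using Claims 1 and 2
5          replace T by the table f ↦ T(Q_j f), deg f ≤ E
6      v[τ] ← T(1)
7  interpolate v and output its value at τ = 0
```
**Figure 1: Counting $r$-distributed detectors. The table is applied to polynomials by linearity.**

There are $(kt)^{O(k)}$ monomials of degree at most $E+e$, and $(kt)^{O(k)}$ pairs $(I,J)$. So the linear systems have size $(kt)^{O(k)}$. Their entries are integers of length polynomial in $k$, $t$ and $\log(qL)$.

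Each table entry becomes an integer when multiplied by $(L!)^k$. It is nonnegative and at most the value of the numerator of $W_\nu$ at $x=(1,\dots,1)$, which is at most $\exp(kL)\,(q+Lk(t+1)^k)^L$. Table entries thus have polynomial length, and the time bound follows. ∎

Since $t\le\min(q,k)^k$, applying the theorem to $S$ and to $S\cup\{m\}$ gives the following.

**Corollary 1.** *For $r$-distributed detectors and $|S|=k\ge2$, one can decide whether $\delta(S,m)$ is defined, and compute it exactly if it is, in time $O^*(\min(q,k)^{O(k^2)})$.*

## 4. A MATCHING LOWER BOUND

We reduce $\#\mathrm{SAT}$ with $n$ clauses to computing $\delta$ for self-sets of size $O(\sqrt{n/\log q})$. First we show that $\delta$ gives access to the coefficients of certain products of polynomials. Modulo a prime, a few auxiliary variables allow these polynomials to imitate binomials with arbitrary nonzero constants. Finally, products of such binomials can express a formula.

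### 4.1 From the sampling distance to coefficients

The first lemma gives each string its own threshold. It extends a padding argument for binary strings [15, Lemma 8] to all alphabets, in a way that preserves the number of solutions.

**Lemma 1.** *Let $s_1,\dots,s_K\in\Sigma^\ell$ and $b_1,\dots,b_K\in\{0,\dots,\ell\}$, and let $(\varphi_a)_{a\in\Sigma}$ be nonnegative integers with sum $\ell\ge1$. Consider the strings $d\in\Sigma^\ell$ that contain each letter $a$ exactly $\varphi_a$ times and satisfy $\operatorname{agr}(d,s_i)\le b_i$ for all $i$. Their number equals $|D(S)|$, for $r=\ell+1$ and a polynomial-time constructible set $S$ of at most $K+2q$ strings of length $(q+1)\ell$.*

**Proof.** Let $u$ be a string of length $(q-1)\ell$ that contains each letter $a$ exactly $\ell-\varphi_a$ times. Let $u^{+j}$ arise from $u$ by adding $j$ modulo $q$ to every letter. Put $\hat a=\max(a,1)$. The set $S$ consists of the following strings, each made of three blocks.

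| String | Block 1 | Block 2 | Block 3 |
|---|---|---|---|
| $A_a$ for $a\in\Sigma$ | $a^\ell$ | $a^{(q-1)\ell}$ | $\hat a^{\ell}$ |
| $B_a$ for $a\in\Sigma$ | $a^\ell$ | $u^{+\hat a}$ | $0^{\ell-\varphi_a}1^{\varphi_a}$ |
| $s_i'$ for $i\in[K]$ | $s_i$ | $u^{+1}$ | $0^{\ell-b_i}1^{b_i}$ |

Consider a detector in $D(S)$ with blocks $d,d',d''$. It has at most $\ell$ agreements with each string. In the first two blocks, its agreements with the $q$ strings $A_a$ already add up to $q\ell$. So $d''$ avoids all letters $\hat a$, which means $d''=0^\ell$.

Consequently, it has at most $\varphi_a$ agreements with $B_a$ in the first two blocks. In Block 1 alone, these agreements add up to $\ell=\sum_a\varphi_a$. So $d$ contains each $a$ exactly $\varphi_a$ times, and $d'$ disagrees everywhere with each of $u^{+1},\dots,u^{+(q-1)}$. Hence $d'=u$. The condition for $s_i'$ now reads $\operatorname{agr}(d,s_i)\le b_i$.

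Conversely, if $d$ is as in the statement, then $d\,u\,0^\ell$ has exactly $\ell$ agreements with each $A_a$ and $B_a$, and at most $\ell$ with each $s_i'$. ∎

**Definition 2.** For $q\ge3$, a *$q$-gadget* is a sum of $q-1$ squarefree monomials, no two of which share a variable. A *2-gadget* is the sum of a squarefree monomial and 1.

**Lemma 2.** *Given $\ell$ $q$-gadgets in $K$ variables, any coefficient of their product can be computed in time $2^K(\ell+1)^q\,\mathrm{poly}(K,\ell,q)$ with an oracle for $\delta$. Each query involves at most $K+2q$ strings of length $(q+1)\ell$ over $q$ letters.*

**Proof.** For any $S=\{m_1,\dots,m_k\}\subseteq\Sigma^L$ we have
$$|D(S)|=q^L\prod_{j=1}^k\big(1-\delta(\{m_1,\dots,m_{j-1}\},m_j)\big).$$
We stop at the first zero factor, so every query is defined. Thus the oracle yields the counts of Lemma 1. Taking differences in each $b_i$, at most $2^K$ such counts give the number of strings $d$ with prescribed letter frequencies and prescribed *exact* values of all $\operatorname{agr}(d,s_i)$.

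Suppose that we want the coefficient with exponents $c_1,\dots,c_K$. We use one string $s_i$ per variable and one position per gadget.

For $q\ge3$, number the monomials of each gadget $1,\dots,q-1$. Give $s_i$ the letter $a$ if variable $i$ occurs in monomial $a$, and the letter 0 if it does not occur in the gadget. The coefficient counts the strings $d$ without the letter 0 that satisfy $\operatorname{agr}(d,s_i)=c_i$ for all $i$. We sum over all frequency vectors with $\varphi_0=0$.

For $q=2$, give $s_i$ the letter 1 exactly where variable $i$ occurs, and let $w_i$ be the number of these positions. The coefficient counts the strings $d$ that share exactly $c_i$ ones with $s_i$ for all $i$. If $d$ has $\varphi_1$ ones, this condition is equivalent to $\operatorname{agr}(d,s_i)=\ell-\varphi_1-w_i+2c_i$. We sum over $\varphi_1$. ∎

### 4.2 Simulating constants

The next lemma is where the alphabet size enters the exponent: a larger alphabet needs fewer auxiliary variables to express all constants of a large field.

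**Lemma 3.** *Let $q\ge2$ and let $p\ge\max(17,q)$ be prime. There are*
$$h=O\Big(q+\frac{\log p}{\log q}+\log\log p\Big)$$
*and $\eta\in\mathbb F_p^h$ with the following property. For every $\lambda\in\mathbb F_p^*$ there is a $q$-gadget $T_\lambda(X,y_1,\dots,y_h)$ such that, over $\mathbb F_p$, the polynomial $T_\lambda(X,\eta)$ is a nonzero constant times $X-\lambda$. The vector $\eta$ and the gadgets can be found in time $p^{O(h)}$.*

**Proof.** For $q\le3$, take $h=\lceil\log p\rceil$ and $\eta_j=\omega^{2^{j-1}}$, where $\omega$ generates $\mathbb F_p^*$. Some $J\subseteq[h]$ satisfies $\prod_{j\in J}\eta_j=-1/\lambda$. Use $T_\lambda=X\prod_{j\in J}y_j+1$.

Now let $q\ge4$. Put $a=q-2\ge\sqrt q$ and $w=\lceil\log p/\log a\rceil$. Form sums of $a$ monomials by placing $y_i$ in the $i$-th monomial for $i\le a$, and each of $y_{a+1},\dots,y_{a+w}$ in exactly one monomial. This gives $a^w\ge p$ distinct polynomials over $\mathbb F_p$, each of degree at most $w+1$.

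Evaluate them at a common random point. By the Schwartz–Zippel lemma, the expected number of ordered pairs with equal values is at most
$$a^w+a^{2w}(w+1)/p\le a^{2w}(w+2)/p .$$
Fix a point at which this bound holds. By Cauchy–Schwarz, the polynomials take at least $p/(w+2)\ge p/(2\log p)$ distinct values there. Since $p\ge4\log p$, the set $Y$ of nonzero values contains at least a fraction $1/(4\log p)$ of $\mathbb F_p^*$.

If a set $Y'\subseteq\mathbb F_p^*$ misses a fraction $\theta$ of $\mathbb F_p^*$, then $Y'\cup\alpha Y'$ misses a fraction $\theta^2$ on average over $\alpha\in\mathbb F_p^*$. Starting from $Y$, apply this step $s=\lceil\log(4\log^2p)\rceil$ times, each time with a best multiplier $\alpha_j$. The fraction still missing is at most $\exp(-2^s/(4\log p))<1/p$, and hence zero.

So for every $\lambda$ we can write $-\lambda=v\prod_{j\in J}\alpha_j$ with $v\in Y$ and $J\subseteq[s]$. Let $P$ be one of our sums with value $v$. Give new variables $y_{a+w+j}$ the values $\alpha_j^{-1}$, and put
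$$T_\lambda=X\prod_{j\in J}y_{a+w+j}+P .$$
This is a $q$-gadget, and it evaluates to $(X-\lambda)\prod_{j\in J}\alpha_j^{-1}$. We have used $h=a+w+s$ variables. All choices can be made by exhaustive search in time $p^{O(h)}$. ∎

### 4.3 Formulae as coefficients

We encode pairs of partial assignments by a Sidon set, in the manner of Erdős and Turán [6]. We then count solutions with the indicator polynomials and power sums known from the Chevalley–Warning theorem [18].

**Lemma 4.** *Let $F$ be a 3-CNF formula with $n$ clauses, let $2\le g\le n$ and $N=g\,8^{\lceil n/g\rceil}$, and let $p>8N^3+1$ be prime. Put $b=(p-1)(p^2-1)$. In time $p^{O(1)}$ one can list at most $2p^4$ binomials, each of the form $x_i-\lambda$ or $x_ix_j-\lambda$ with $i\ne j$ and $\lambda\in\mathbb F_p^*$, whose product $\Pi\in\mathbb F_p[x_1,\dots,x_g]$ satisfies*
$$[(x_1\cdots x_g)^b]\,\Pi\equiv(-1)^g\,\#\mathrm{SAT}(F)\pmod p .$$

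**Proof.** Split the clauses into $g$ groups of size at most $\lceil n/g\rceil$. Let $V_i$ be the set of assignments to the variables of group $i$ that satisfy this group. Two partial assignments are *compatible* if they agree on their common variables. Then $\#\mathrm{SAT}(F)$ is the number of pairwise compatible tuples in $V_1\times\dots\times V_g$.

Identify the disjoint union of the $V_i$ with a subset of $[N]$, and put $\sigma(v)=v+(2N+1)v^2$. The number $\sigma(u)+\sigma(v)$ is at most $8N^3$. It determines $u+v$ and $u^2+v^2$, and therefore $\{u,v\}$. For a generator $\omega$ of $\mathbb F_p^*$, define
$$Z_{\{i\}}=\{\omega^{\sigma(v)}: v\in V_i\},\qquad Z_{\{i,j\}}=\{\omega^{\sigma(u)+\sigma(v)}: u\in V_i,\ v\in V_j\text{ compatible}\}.$$

Let $A$ range over the subsets of $[g]$ of size one or two, and write $x_A=\prod_{i\in A}x_i$. All exponents above are less than $p-1$, so an incompatible pair never has its product in $Z_{\{i,j\}}$. Hence $\#\mathrm{SAT}(F)$ is the number of $z\in(\mathbb F_p^*)^g$ with $z_A\in Z_A$ for all $A$. By Fermat's little theorem, the indicator function of these points on $(\mathbb F_p^*)^g$ is
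$$f=\prod_A\ \prod_{\lambda\in\mathbb F_p^*\setminus Z_A}(x_A-\lambda)^{p-1}.$$

The sum of $z^c$ over $z\in\mathbb F_p^*$ is $-1$ if $p-1$ divides $c$, and 0 otherwise. Summing $f$ over $(\mathbb F_p^*)^g$ therefore gives
$$(-1)^g\,\#\mathrm{SAT}(F)\equiv\sum_{c\,\in\,((p-1)\mathbb N)^g}[x^c]f \pmod p. \tag{3}$$

To collect this sum in a single coefficient, we use the following identity over $\mathbb F_p$:
$$U(X):=\prod_{\lambda\in\mathbb F_p^*}(X-\lambda)^{p^2-1}=\frac{(X^{p-1}-1)^{p^2}}{X^{p-1}-1}=\frac{X^{(p-1)p^2}-1}{X^{p-1}-1}=\sum_{j=0}^{p^2-1}X^{j(p-1)} .$$
Let $\Pi=f\cdot U(x_1)\cdots U(x_g)$. Since $g\le p$, the degree of $f$ in each variable is at most $g(p-1)^2\le b$. So the coefficient of $(x_1\cdots x_g)^b$ in $\Pi$ is the right-hand side of (3). The number of binomials is at most $g^2p^2+gp^3\le2p^4$. ∎

### 4.4 Optimality of the exponent

The oracle supplies coefficients, whereas Lemma 3 requires us to substitute values for the auxiliary variables. We do so by requesting *all* coefficients in these variables. This will be affordable because their number can be made a small fraction of $g$.

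**Proposition 1.** *There is an absolute constant $C\ge1$ with the following property. Given a 3-CNF formula $F$ with $n$ clauses and integers $g,q\in\{2,\dots,n\}$, put*
$$\beta=n/g+\log n,\qquad H=q+\beta/\log q+\log n .$$
*Then $\#\mathrm{SAT}(F)$ can be computed in time $2^{C(\beta H+g)}$ with an oracle for $\delta$. Each query involves at most $g+CH$ strings of length at most $2^{C\beta}$ over $q$ letters.*

**Proof.** Let $N\ge n$ be as in Lemma 4, and take the first $n$ primes above $8N^3+1$. Their product exceeds $8^n\ge\#\mathrm{SAT}(F)$. By Chinese remaindering, it suffices to compute $\#\mathrm{SAT}(F)$ modulo each such prime $p$. Chebyshev's bounds give $p=N^{O(1)}$, so $\log p=O(\beta)$. Lemma 3 therefore applies with $h=O(H)$.

Replace each of the $\ell\le2p^4$ binomials $x_A-\lambda$ from Lemma 4 by $T_\lambda(x_A,y)$, which is again a $q$-gadget. Let $\Psi\in\mathbb Z[x,y]$ be the product of these gadgets. Over $\mathbb F_p$ we have $\Psi(x,\eta)=\kappa\,\Pi(x)$ for a known constant $\kappa\ne0$. Each $y_j$ has degree at most $\ell$ in $\Psi$, so
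$$\kappa\,(-1)^g\,\#\mathrm{SAT}(F)\equiv\sum_{c\in\{0,\dots,\ell\}^h}\eta^c\ [(x_1\cdots x_g)^b\,y^c]\,\Psi\pmod p .$$
We obtain the $p^{O(h)}$ coefficients from Lemma 2 with $K=g+h$. The total time is $2^{g+h}p^{O(h+q)}=2^{O(\beta H+g)}$. The queries involve at most $g+h+2q$ strings of length $(q+1)\ell=2^{O(\beta)}$. ∎

Choosing $g$ suitably now gives our main result.

**Theorem 2.** *Assume #ETH. There is a constant $\gamma>0$, independent of $q$, such that the following holds for computing $\delta(S,m)$ exactly for $r$-distributed detectors, where $k=|S|$ and $r$ is part of the input.*

*(a) For each fixed $q\ge2$, no algorithm runs in time $O^*(q^{\gamma k^2}L^{\gamma k})$.*

*(b) If $q$ is part of the input, no algorithm runs in time $O^*(k^{\gamma k^2}L^{\gamma k})$.*

**Proof.** Take $c_0$ from Section 2.3 and $C$ from Proposition 1. Choose an integer $B$ with $B^2\ge4C$ and $5C/B^2\le c_0/3$. Then choose $\gamma>0$ with $\gamma(8B^2+4C)\le c_0/3$.

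Suppose that an algorithm as in (a) or (b) exists, and let $F$ have $n$ clauses. In case (b), set $q=\lfloor n^{1/3}\rfloor$. In both cases, put
$$\mu=\sqrt{n/\log q},\qquad g=\lceil B\mu\rceil .$$
Both $q$ and $\log n$ are $o(\mu)$. For large $n$, the quantities in Proposition 1 therefore satisfy
$$\beta\le\frac{2\mu\log q}{B},\qquad H\le\frac{2\mu}{B}.$$
Hence $\beta H\le4n/B^2$, and $g=o(n)$. The running time of the reduction, and thus its number of queries, is at most $2^{5Cn/B^2}\le2^{c_0n/3}$.

Every query has $k\le g+CH\le2B\mu$. In case (b), also $k\le q^2$ for large $n$. So in either case, the first factor in the cost of a query is at most
$$q^{2\gamma k^2}\le2^{8\gamma B^2n}.$$
The second factor is $L^{\gamma k}\le2^{\gamma kC\beta}\le2^{4\gamma Cn}$, and the hidden polynomial is $2^{o(n)}$. Each query is thus answered in time $2^{c_0n/3+o(n)}$.

Altogether we compute $\#\mathrm{SAT}(F)$ in time $2^{2c_0n/3+o(n)}$, which contradicts #ETH. ∎

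For binary strings, the reduction uses $r=L/3+1$, so each detector matches most strings. The bound also holds for $r=2L/3$, where a detector matches only an exponentially small fraction. Indeed, $\operatorname{agr}(d,s)\le L/3$ holds exactly if the complement of $d$ matches $s$ at threshold $2L/3$. The number of detectors that match all of $S$ at this threshold is $\sum_{T\subseteq S}(-1)^{|T|}|D(T)|$, which costs only a factor $2^k$.

The binary case has consequences beyond negative selection.

**Corollary 2.** *Assume #ETH. For some $\gamma>0$, neither of the following can be computed in time $2^{\gamma k^2}$ times a polynomial in the input size:*

*(a) the number of $\xi\in\{0,1\}^\ell$ with $A\xi=c$, given $A\in\{0,1\}^{k\times\ell}$ (repeated columns allowed) and $c\in\mathbb N^k$;*

*(b) the number of binary strings within a given Hamming distance of each of $k$ given binary strings.*

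**Proof.** A coefficient of a product of 2-gadgets is a count of type (a), with one row per variable and one column per gadget. For $q=2$, complementing the detectors turns $|D(S)|$ into a count of type (b) with distance $r-1$. Either kind of count can therefore replace the oracle in Proposition 1, with the same bounds on the queries. The calculation in Theorem 2 applies unchanged. ∎

## 5. CONCLUSIONS AND FUTURE WORK

The counting approach to negative selection extends to $r$-distributed detectors as a fixed-parameter algorithm in the size $k$ of the self-set. Under #ETH, the best possible dependence on $k$ is $q^{\Theta(k^2)}$ for every fixed alphabet size $q$, and $k^{\Theta(k^2)}$ for unrestricted alphabets. This also separates the two #P-hard detector types of [13], since monotone Boolean monomials need only $2^k$.

Our reduction reads its answer from residues of very large counts. It therefore gives no lower bound for approximating $\delta$, or for deciding whether any detector survives. It remains open whether either task admits a subquadratic exponent. Over the binary alphabet, an exponent $O(k^{2-\varepsilon})$ for the decision task would refute the hypothesis of Rohwedder and Węgrzycki [15]. By Corollary 2, such an algorithm could not extend to exact counting unless #ETH fails.
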